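\documentclass[11pt]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\Uh}{\mathcal U^{\mathrm{hold}}}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fo}{\mathfrak o}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Sig}{Sig}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$ \textbf{Step-#1:}}

\title[Arbitrarily slow round robin scheduling]{Local stabilization under arbitrarily slow round robin scheduling: a Lie bracket criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

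\begin{abstract}
We consider smooth control-affine systems whose inputs are served one at a time, in cyclic order, for $\tau$ units of time each. We prove that if Sussmann's controllability condition holds at an equilibrium with weight $\theta=0$ on the drift, then the scheduled system is locally controllable, and locally stabilizable in finite time by a periodically sampled feedback. Each input may be held constant during its turn, and $\tau$ may be any positive number outside a discrete set of resonances, which is empty when the linearized drift has real spectrum. The weight zero is sharp: for each $\theta\in(0,1]$ we give a polynomial system that satisfies Sussmann's condition and is globally stabilized by a linear feedback, yet cannot be stabilized under round robin scheduling at any constant frequency. If the inputs may vary during their turns, a Hermes condition modulo the stable modes gives local stabilization for every $\tau$. Under either sufficient condition, any compact set of asymptotically null controllable states can be brought to the equilibrium at a constant, sufficiently high frequency.
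\end{abstract}

\maketitle

\section{Introduction}

Let the $m$ scalar inputs of the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,u_i(t),\qquad x(t)\in\R^d,\qquad f(0)=0,
\end{equation}
share one resource, such as a communication channel or a power amplifier. Under \emph{round robin scheduling} the resource passes cyclically from one input to the next every $\tau$ units of time, and the inputs that do not have it are zero. The basic question is which systems can still be stabilized, and how small $\tau$ has to be.

Maheshwari, Srikant and Chatterjee \cite{MSC} approach this question through averaging. They start from a static feedback that makes $0$ a hyperbolic, asymptotically stable equilibrium, amplify it by $m$, and schedule it. They obtain stability for small $\tau$, and asymptotic stability when $\tau$ decreases to $0$ in time. Averaging does not tell us whether fast switching is needed by the plant or only by the chosen controller. Moreover, hyperbolicity under a differentiable feedback confines one to plants with a stabilizable linearization. This excludes nonholonomic vehicles and spacecraft with two torques.

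Here we prescribe the schedule, allow the controller to be designed for it, and look for an answer in the Lie brackets of the plant. The classical test for local controllability is Sussmann's condition \cite{Sus87}. It asks that certain bad brackets be combinations of lighter ones, where each occurrence of the drift has a weight $\theta\in[0,1]$. Without scheduling, every $\theta$ gives a valid test. We show that exactly one of these tests survives round robin scheduling.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item If the condition holds with $\theta=0$, then the scheduled system is locally controllable and locally stabilizable in finite time. This is true for every nonresonant $\tau$, however large, and with one constant control value per turn (Theorem \ref{th:main}).
\item For each $\theta\in(0,1]$ some system satisfies the condition and cannot be stabilized for any $\tau$, however small, by any scheduled controls (Theorem \ref{th:sharp}).
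\end{enumerate}
Two further theorems treat inputs that vary during their turns, uncontrollable stable modes, and basins of attraction.

The proofs of small-time controllability concatenate very short control variations, over which the drift is nearly frozen. A fixed schedule forbids this: between the action of one input and that of another, the drift acts for a time that cannot be shortened. Two difficulties result. First, the same variation has a different effect at a later time, so the available effects do not form a semigroup. We overcome this with the colourful Carath\'eodory theorem. Second, Sussmann's argument permutes the inputs and reverses time, and these operations do not preserve the schedule in general. We restore both symmetries by constructing pulse trains whose effect, up to any prescribed order, does not depend on the position in the cycle at which they are played.

The earlier work closest to ours falls into three groups.
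\begin{itemize}[label=$\circ$,leftmargin=*]
\item Results on scheduling either emulate a given feedback under fast transmission \cite{MSC,NT}, or assume a dissipative drift \cite{CPRT}.
\item Results on sampling begin with the theorem of Kalman, Ho and Narendra \cite{KHN}: linear controllability survives sampling except at resonant periods. For nonlinear systems, accessibility and reachability are known to persist under fast sampling, given suitable regularity \cite{SS,Son84,BT}. For bilinear systems there is an eigenvalue test for sampled weak controllability \cite{Son86}.
\item Lie bracket conditions have been used for sampled-data stabilization \cite{TT} and for impulsive controls \cite{BLM}. There the instants at which the control changes are at the designer's disposal.
\end{itemize}
We know of no earlier theorem that derives local controllability from Sussmann's condition at a prescribed, possibly large, sampling period, even for $m=1$.

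The results are stated in \S\ref{sec:main} and illustrated in \S\ref{sec:ex}, and \S\ref{sec:conc} lists open questions. Appendix \ref{app:A} collects the tools, and Appendix \ref{app:B} contains the proofs.

\subsection*{Notations}
Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, $e_1,\dots,e_m$ is the standard basis of $\R^m$, and $\mathrm i=\sqrt{-1}$. For vector fields, $\ad_XY=[X,Y]=\frac{\partial Y}{\partial x}X-\frac{\partial X}{\partial x}Y$. A cone is a set invariant under multiplication by nonnegative scalars; it need not be convex.

\section{Main Results}\label{sec:main}

\subsection{Stability Definitions}
Fix $\tau>0$ and put $T=m\tau$. The intervals $J_j=[j\tau,(j+1)\tau)$, $j\in\Z$, are the \emph{slots}, and $J_j$ belongs to input $i$ if $j\equiv i-1\pmod m$. Let $\U_\tau$ be the space of locally bounded measurable controls for which each $u_i$ vanishes outside its own slots. Let $\Uh_\tau\subset\U_\tau$ consist of those that are constant on every slot.

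\begin{definition}\label{def:stab}
Let $\U$ be $\U_\tau$ or $\Uh_\tau$. In each item we require the existence of a neighbourhood $O$ of $0$, a positive multiple $T_*$ of $T$, and constants $C,c,\alpha>0$. The system \eqref{eq:sys} is
\begin{enumerate}[label=(D-\alph*),leftmargin=*]
\item \emph{locally controllable by} $\U$ if any $x\in O$ can be steered to any $y\in O$ on $[0,T_*]$ by a control in $\U$, with $|x(t)|+|u(t)|\le C(|x|+|y|)^\alpha$;
\item \emph{locally stabilizable by} $\U$ if there is a map $O\ni x\mapsto k(\cdot,x)\in\U$, continuous for the supremum norm on $[0,T_*)$, such that under the feedback
\[
u(t)=k\bigl(t-nT_*,\,x(nT_*)\bigr),\qquad nT_*\le t<(n+1)T_*,
\]
every solution with $x(0)\in O$ satisfies $x(nT_*)\in O$ for all $n\ge0$, and
\[
|x(t)|+|u(t)|\le Ce^{-ct}|x(0)|^\alpha\quad\text{for all }t\ge0;
\]
\item \emph{locally stabilizable in finite time by} $\U$ if (D-b) holds and, in addition, $x(t)=0$ for all $t\ge T_*$.
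\end{enumerate}
\end{definition}

\subsection{Premise}
The vector fields $f,g_1,\dots,g_m$ are smooth on an open set containing $0$. Let $A=\frac{\partial f}{\partial x}(0)$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Fix positive integer weights $l_1,\dots,l_m$ for the inputs; the usual choice is $l_i=1$.

Let $b$ be an iterated Lie bracket of $f,g_1,\dots,g_m$, single fields included. Denote by $n_0(b)$ the number of occurrences of $f$ in $b$, and by $n_i(b)$ that of $g_i$. Put
\[
\deg b=\sum_{i=1}^m l_i\,n_i(b),\qquad L_k=\operatorname{span}\{b(0):\deg b\le k\}.
\]
Call $b$ \emph{even} if $\deg b>0$ and $n_1(b),\dots,n_m(b)$ are all even. Call it \emph{bad} if it is even and $n_0(b)$ is odd. The \emph{symmetrization} $b^{\rm sym}$ is the sum of the brackets obtained from $b$ by all permutations of the inputs that preserve their weights. For $\theta\in[0,1]$, Sussmann's condition reads as follows.
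\begin{itemize}[leftmargin=3em]
\item[(S$_\theta$)] The brackets span $\R^d$ at $0$. For every bad $b$, the vector $b^{\rm sym}(0)$ is a linear combination of vectors $b'(0)$ with $\deg b'+\theta n_0(b')<\deg b+\theta n_0(b)$.
\end{itemize}
For unit weights this is the hypothesis of \cite[Theorem 7.3]{Sus87}, up to the parametrization of the drift weight, and it implies small-time local controllability of the unscheduled system. Condition (S$_0$) says that $b^{\rm sym}(0)\in L_{\deg b-1}$. It covers controllable linearizations, driftless bracket generating systems, and the Hermes condition \cite{Sus83}.

We also use a version of the Hermes condition that disregards stable modes. Let $E$ be either $\{0\}$ or the stable subspace of $A$.
\begin{itemize}[leftmargin=3em]
\item[(H$_E$)] $L_r+E=\R^d$ for some $r$, and $b(0)\in L_{\deg b-1}+E$ for every even $b$.
\end{itemize}
Under (S$_0$) we set $E=\{0\}$. Under either condition, $r$ denotes the least positive integer with $L_r+E=\R^d$.

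\subsection{Main Results}

\subsubsection{Held inputs at nonresonant switching times}
Call $\tau$ \emph{resonant} if
\begin{equation}\label{eq:res}
m\tau\sum_{j=1}^d k_j\lambda_j\in2\pi\mathrm i\,(\Z\setminus\{0\})
\quad\text{for some }k\in\Z^d\text{ with }\sum_j|k_j|\le2r^2 .
\end{equation}
The resonant values are the positive multiples of finitely many positive numbers. There are none if $A$ has real spectrum.

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:sys} satisfies \textup{(S$_0$)} and that $\tau>0$ is not resonant. Then \eqref{eq:sys} is locally controllable, and locally stabilizable in finite time, by $\Uh_\tau$. One can take $\alpha=1/r$.
\end{theorem}

The proof is in \S\ref{pf:main}. For $m=1$ the class $\Uh_\tau$ is the ordinary zero-order hold, so the theorem is also a nonlinear counterpart of the Kalman--Ho--Narendra theorem. The linear nonresonance condition alone would not suffice; see \S\ref{ex:res}.

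\subsubsection{Varying inputs at all switching times}

\begin{theorem}\label{th:hermes}
Suppose that \eqref{eq:sys} satisfies \textup{(H$_E$)}. Then it is locally stabilizable by $\U_\tau$ for every $\tau>0$. If $E=\{0\}$, it is also locally controllable, and locally stabilizable in finite time, by $\U_\tau$.
\end{theorem}

The proof, in \S\ref{pf:hermes}, applies without change to any periodic measurable schedule that gives each input a set of times of positive measure.

\begin{remark}
Suppose that a smooth plant has a feedback that vanishes at $0$, is differentiable there, and makes $0$ hyperbolic and asymptotically stable, as in \cite{MSC}. Then its linearization is stabilizable. With unit weights this means that $L_1+E=\R^d$ for the stable subspace $E$, so (H$_E$) holds with $r=1$. That case can also be handled by linear theory; the substance of our theorems is the case $r\ge2$. On the other hand, \cite{MSC} retains the user's controller, whereas we build a new one.
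\end{remark}

\subsubsection{Basins of attraction}
Let $\mathcal A$ be the set of states that can be steered arbitrarily close to $0$ by bounded controls without scheduling. It contains the basin of attraction of every continuous stabilizing feedback. The basin theorems of \cite{MSC} use a switching frequency that diverges in time. The next result, proved in \S\ref{pf:basin}, uses a constant one.

\begin{theorem}\label{th:basin}
Suppose that \eqref{eq:sys} satisfies \textup{(S$_0$)} or \textup{(H$_E$)}. There is $\tau_0>0$ such that \eqref{eq:sys} is locally stabilizable by $\Uh_\tau$ for all $\tau\le\tau_0$, in finite time if $E=\{0\}$, with $O,C,c,\alpha$ independent of $\tau$. For every compact $K\subset\mathcal A$ there is $\tau_K\in(0,\tau_0]$ such that, for $\tau\le\tau_K$, every point of $K$ is steered into $O$ at a multiple of $T$ by a control in $\Uh_\tau$.
\end{theorem}

\subsubsection{Sharpness of the weight zero}

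\begin{theorem}\label{th:sharp}
Let $\theta\in(0,1]$ and let $n>1/\theta$ be an integer. Consider the two-input system on $\R^{2n+3}$
\begin{equation}\label{eq:cex}
y_1^{(n+1)}=u_1+z,\qquad y_2^{(n+1)}=u_2+z,\qquad
\dot z=y_1^2+y_2^2+y_1\,y_1^{(n)}y_2^{(n)}-z^3 .
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item It satisfies \textup{(S$_\theta$)} with unit weights.
\item A linear static feedback makes $0$ globally asymptotically stable.
\item For every $\tau>0$ there is $\eta>0$ such that no trajectory with $u\in\U_\tau$ and $z(0)>0$ stays in the ball of radius $\eta$ about $0$ and converges to $0$.
\end{enumerate}
In particular, it is neither locally controllable nor locally stabilizable by $\U_\tau$ for any $\tau$.
\end{theorem}

The proof is in \S\ref{pf:sharp}. By (ii) and (iii), once hyperbolicity is dropped, a stabilizing nominal feedback does not guarantee stabilizability at any constant frequency, even after redesign.

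\begin{remark}
Several parts of our method are classical. Symmetrization layer by layer in a free nilpotent group, and its combination with time reversal, are due to Sussmann \cite{Sus87}. Graded approximations come from \cite{BS,Her}. Linearizing along a loop is Coron's return method \cite{Cor}. Feedbacks obtained by rescaling open-loop controls with a homogeneous norm of a sampled state appear in \cite{MS,Gru}. The new ingredients are Lemma \ref{lem:loop}(ii) and Lemma \ref{lem:port}.
\end{remark}

\section{Examples}\label{sec:ex}

All weights in this section are $1$. We use a simple observation: a linear change of variables that preserves $f$ and sends each $g_i$ to $\pm g_i$ fixes $b(0)$ for every even $b$.

\subsection{A spacecraft with two torques}
Let $(q_0,q_v)$ be the attitude quaternion of a rigid body, with $q_0=(1-|q_v|^2)^{1/2}$. With torques about two principal axes, the dynamics are
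\begin{gather*}
\dot q_v=\tfrac12(q_0\omega+q_v\times\omega),\\
\dot\omega_1=c_1\omega_2\omega_3+u_1,\qquad
\dot\omega_2=c_2\omega_3\omega_1+u_2,\qquad
\dot\omega_3=c_3\omega_1\omega_2,
\end{gather*}
and we assume $c_3\ne0$. No smooth static feedback stabilizes this system asymptotically \cite{BI}. The space $L_1$ contains the first two components of $q_v$ and of $\omega$. The bracket $[g_1,[g_2,f]]$ and its bracket with $f$ supply the other two directions, so $r=2$. The half-turns about the first two axes are symmetries as above and have no common nonzero fixed vector. Hence all even brackets vanish at $0$. Since $A$ is nilpotent, Theorem \ref{th:main} applies to every $\tau$: alternating constant torque pulses of any prescribed length stabilize the attitude locally in finite time.

\subsection{A nonlinear resonance}\label{ex:res}
For $y\in\mathbb C$ and $z\in\R$, let
\[
\dot y=\mathrm iy+u_1,\qquad\dot z=\operatorname{Re}(y^3)\,u_2 .
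\]
The fields $g_1$, $[f,g_1]$ and $\ad_{g_1}^3g_2$ span at $0$, and the symmetry $(y,z)\mapsto(-y,-z)$ shows that even brackets vanish there. Take $\tau=2\pi/3$, so $T=4\pi/3$. The numbers $e^{T\lambda}$ for $\lambda=0,\pm\mathrm i$ are distinct, so the linear nonresonance condition holds. But $y^3$ has integral zero over each slot of input 2. Thus $z(j\tau)=z(0)$ for all $j$ and all $u\in\Uh_\tau$. By Theorem \ref{th:hermes}, controllability returns if the inputs may vary within their slots.

\subsection{A finite critical switching time}
The system
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot z=x_1^2+x_2^2+x_1u_2-x_2u_1
\]
satisfies (S$_\theta$) for every $\theta>0$, because $g_1,g_2,[g_1,g_2]$ span. It violates (S$_0$). It is locally stabilizable by $\U_\tau$ if and only if $\tau<2$.

To see this, start from $(0,0,z_0)$ and let $a_j$ be the value of the coordinate $x_i$ that is frozen during $J_j$. Then $a_0=0$, and
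\begin{equation}\label{eq:quad}
z(n\tau)\ge z_0+\tau\sum_{j<n}a_j^2-2\sum_{j<n-1}(-1)^ja_ja_{j+1}-|x_1(n\tau)x_2(n\tau)| .
\end{equation}
If $\tau\ge2$ and $z_0>0$, this excludes convergence to $0$.

If $x_1,x_2$ return to $0$, equality in \eqref{eq:quad} is approached by keeping the active coordinate at $0$ except near the ends of each slot. Let $\tau<2$. A long run with $|a_j|=1$ and $(-1)^ja_ja_{j+1}=1$ then decreases $z$, while using one input alone increases it. The increment of $z$ is therefore an indefinite quadratic form on the controls that return $x_1,x_2$ to $0$, and it has a nonsingular zero. Adding two controls that move $x_1$ and $x_2$ gives a transversal family in the sense of \S\ref{ss:feedback}. The system is its own graded approximation, so Lemma \ref{lem:feedback} applies.

\section{Concluding remarks and future research directions}\label{sec:conc}

Under Sussmann's condition with a weightless drift, local stabilization by round robin scheduling needs no minimum switching frequency. With a positive drift weight, a system may have a finite critical switching time, or no admissible switching time at all.

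Our proofs establish existence. The horizon $T_*$ may be long and the neighbourhood $O$ small, especially for large or nearly resonant $\tau$, and quantitative estimates remain to be found. We do not know whether the sampled feedback can be replaced by a continuous memoryless time-periodic one. Nor do we know whether the finer classification of bad brackets in \cite{BM} has a counterpart under scheduling.

\appendix

\section{Essential Ingredients}\label{app:A}

\subsection{Three standard results}

\begin{theorem}[Colourful Carath\'eodory theorem for cones \cite{Bar}]\label{th:barany}
If a vector $c\in\R^q$ is a nonnegative combination of elements of $C_j\subset\R^q$ for each $j=1,\dots,q$, then it is a nonnegative combination of some $c_1\in C_1,\dots,c_q\in C_q$.
\end{theorem}

\begin{theorem}[P\'olya; see {\cite[\S2.24]{HLP}}]\label{th:polya}
If a real polynomial $F$ is positive on $[0,\infty)$, then all coefficients of $(1+x)^\nu F(x)$ are positive for large $\nu$.
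\end{theorem}

\begin{theorem}[Continuous dependence; see {\cite[Chapter 1]{Fil}}]\label{th:chatter}
Consider a trajectory of a smooth control-affine system on a compact interval. If a sequence of vector fields, initial states and uniformly bounded controls converges to its data, respectively in $C^1_{\rm loc}$, in $\R^d$ and weakly-$*$, then the corresponding trajectories eventually exist on that interval and converge to it uniformly.
\end{theorem}

\subsection{The graded approximation}
We recall the construction of \cite{BS,Her} in the form that we need. Put $s=r$ if $E=\{0\}$, and $s=r+1$ otherwise. For $0\le k<s$ let $F_k$ be the real span of the brackets of degree at most $k$. For $k\ge s$ let $F_k$ consist of all smooth vector fields. Then $[F_j,F_k]\subset F_{j+k}$ and $F_0=\R f$.

Choose $Y_j\in F_{w_j}$, with $1\le w_1\le\dots\le w_d\le s$, so that $\{Y_j(0):w_j\le k\}$ is a basis of $F_k(0)$ for each $k$. We use the coordinates $x\mapsto e^{x_dY_d}\circ\dots\circ e^{x_1Y_1}(0)$, in which
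\[
\partial^\nu\psi(0)=(Y_1^{\nu_1}\cdots Y_d^{\nu_d}\psi)(0)
\]
for every smooth function $\psi$ and multi-index $\nu$. Let $\delta_\varepsilon x=(\varepsilon^{w_j}x_j)_j$.

\begin{lemma}\label{lem:graded}
For $X\in F_k$, the field $X^\varepsilon(x)=\varepsilon^k\delta_\varepsilon^{-1}X(\delta_\varepsilon x)$ extends smoothly to $\varepsilon=0$. The $j$-th component of its limit $\hat X$ is a weighted homogeneous polynomial of weight $w_j-k$, and $\hat X(0)$ is the component of $X(0)$ along the coordinates of weight $k$.
\end{lemma}

\begin{proof}
We claim that for $X_j\in F_{k_j}$, the functional $\psi\mapsto(X_1\cdots X_q\psi)(0)$ is a combination of the $\partial^\nu\psi(0)$ with $w\cdot\nu\le\sum k_j$. Use induction on $q$. Exchanging adjacent factors changes the product by a shorter one of the same total degree, so we may reorder freely. Write each $X_j$ as a combination of the $Y_l$ with $w_l\le k_j$, plus a field of $F_{k_j}$ that vanishes at $0$. A term containing a field of the second kind contributes zero once that field is moved to the left. The other terms can be put in increasing order. This proves the claim.

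Apply it to $Y_1^{\nu_1}\cdots Y_d^{\nu_d}X$ and $\psi=x_j$. It shows that the Taylor series of the $j$-th component of $X$ has no monomial of weight less than $w_j-k$. The lemma follows.
\end{proof}

For a bracket $b$ we always take $k=\deg b$. Since rescaling respects brackets, $\hat b$ is the same bracket of $\hat f,\hat g_1,\dots,\hat g_m$. Replacing $x$ by $\delta_\varepsilon x$ and $u_i$ by $\varepsilon^{l_i}u_i$ turns \eqref{eq:sys} into
\begin{equation}\label{eq:scaled}
\dot x=f^\varepsilon(x)+\sum_i g_i^\varepsilon(x)u_i .
\end{equation}
\emph{Time is not rescaled}, so the schedule is preserved. This is the role of the weight $\theta=0$. We call \eqref{eq:scaled} with $\varepsilon=0$ the \emph{graded system}.

The $j$-th component of $\hat f$ is linear in the coordinates of weight $w_j$, plus a polynomial in those of lower weight. Hence $\hat f$ has a complete flow $\varphi_t$. Its linear part $\hat A$ is the direct sum of the maps induced by $A$ on the quotients $F_k(0)/F_{k-1}(0)$, and has the same spectrum as $A$.

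Let $\mathfrak p$ be the span of the fields $x^\nu\partial_j$ with $w\cdot\nu<w_j$. It is a finite-dimensional nilpotent Lie algebra of step at most $s$. It consists of complete fields, contains every $\hat g_i$, and is invariant under $\ad_{\hat f}$. The nonlinear part of $\hat f$ raises the ordinary polynomial degree, so it does not affect the spectrum of $\ad_{\hat f}$ on $\mathfrak p$. The eigenvalues therefore have the form
\begin{equation}\label{eq:eig}
\nu_1\lambda_1+\dots+\nu_d\lambda_d-\lambda_j,\qquad \nu_l\in\Z_{\ge0},\quad\nu_1+\dots+\nu_d\le s-1 .
\end{equation}

\subsection{The signature of a control}
Let $p_0$ be the minimal polynomial of $\ad_{\hat f}$ on $\mathfrak p$, and put
\[
p(\zeta)=p_0(\zeta)p_0(-\zeta),\qquad \mathbb A=\R[\zeta]/(p),\qquad V=\mathbb Ae_1\oplus\dots\oplus\mathbb Ae_m .
\]
A real entire function defines an element of $\mathbb A$, which is invertible exactly when the function vanishes at no root of $p$.

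Let $\fn=\fn_1\oplus\dots\oplus\fn_s$ be the free nilpotent real Lie algebra of step $s$ on $\fn_1=V$. Let $N$ be its simply connected group, identified with $\fn$ through $\exp$, and let $N_k=\exp(\fn_k\oplus\dots\oplus\fn_s)$. The following linear maps of $V$ extend to $\fn$:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item multiplication by $\zeta$ extends to a derivation $D$;
\item multiplication by $a\in\R$ extends to the dilation $\Delta_a$, equal to $a^k$ on $\fn_k$;
\item a signed permutation $\gamma$ of $e_1,\dots,e_m$ extends to an automorphism commuting with $D$;
\item the substitution $\zeta\mapsto-\zeta$ extends to an involutive automorphism $\rho$, which commutes with every $\gamma$ and satisfies $\rho D=-D\rho$.
\end{itemize}

The \emph{signature} $\Sig(u)\in N$ of a bounded, compactly supported control $u:\R\to\R^m$ is the final value of the solution of
\[
\dot h(t)=h(t)\sum_i u_i(t)\,e^{tD}e_i
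\]
that starts at the identity. The following properties are immediate from this equation and nilpotency.
\begin{enumerate}[label=(G-\roman*),leftmargin=*]
\item If $u$ acts before $u'$, then $\Sig(u+u')=\Sig(u)\Sig(u')$.
\item The controls $u(\cdot-t)$, $au$ and $\gamma u$ have signatures $e^{tD}\Sig(u)$, $\Delta_a\Sig(u)$ and $\gamma\Sig(u)$.
\item The control $t\mapsto-u(-t)$ has signature $\rho(\Sig(u))^{-1}$.
\item On a finite-dimensional space of controls $\Sig$ is polynomial, and its derivative at $0$ is $u\mapsto\sum_i\bigl(\int u_i(t)e^{t\zeta}\,dt\bigr)e_i$.
\end{enumerate}

The assignment $\zeta^ke_i\mapsto\ad_{\hat f}^k\hat g_i$ extends to a Lie algebra homomorphism $\pi:\fn\to\mathfrak p$ with $\pi D=\ad_{\hat f}\pi$. It integrates to a right action of $N$ on $\R^d$, given by $x\cdot\exp X=e^{\pi X}(x)$, and
\begin{equation}\label{eq:equiv}
\varphi_t(x\cdot h)=\varphi_t(x)\cdot e^{-tD}h .
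\end{equation}
Let $u$ be supported in $[0,t_1]$. By variation of constants and \eqref{eq:equiv}, the trajectory of the graded system starting at $0$ ends at
\begin{equation}\label{eq:end}
x(t_1)=0\cdot e^{-t_1D}\Sig(u).
\end{equation}

\section{Proofs of the Main Results}\label{app:B}

The proof of Theorem \ref{th:main} rests on three lemmas. The first reaches the fixed subgroup of a finite symmetry group without any time invariance. The second gives the schedule the symmetries that it lacks. The third turns a loop of the graded system into a feedback.

\subsection{Symmetric loops}
Let $\Gamma$ be a group of signed permutations, $\fe\subset\fn$ its fixed subalgebra, and $G=\exp\fe$. Call a set $R\subset N$ \emph{rich} if
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $R$ is invariant under $\Gamma$ and under $\Delta_a$ for $a\ge0$, and
\item $R$ contains the image of a polynomial map $\phi$, defined on a finite-dimensional vector space, such that $\phi(0)$ is the identity and $d\phi(0)$ has range $V$.
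\end{itemize}

\begin{lemma}\label{lem:loop}
Put $n_*=\dim N$. There is an integer $K$ such that every sequence of rich sets $R_1,R_2,\dots$, with maps $\phi_1,\phi_2,\dots$, has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The map $(v_1,\dots,v_{n_*})\mapsto\phi_1(v_1)\cdots\phi_{n_*}(v_{n_*})$ is a submersion at some point.
\item The product $R_1\cdots R_K$ meets every coset $hG$, $h\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_j$ be the Zariski closure of the image of $\phi_1\cdots\phi_j$, with $Z_0$ the identity. These irreducible real algebraic sets increase with $j$. A strict inclusion raises the dimension, so $Z_j=Z_{j+1}$ for some $j\le n_*$. Then $Z_j\phi_{j+1}(v)\subset Z_j$ for all $v$, and equality holds by irreducibility and equality of dimensions. The closed subgroup $\{h:Z_jh=Z_j\}$ thus contains the image of $\phi_{j+1}$. Its Lie algebra contains $V$, so it is all of $N$, and $Z_j=N$. A polynomial map with Zariski dense image is a submersion somewhere.

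(ii) We show by induction on $k\le s$ that there is $K_k$ such that every product of $K_k$ rich sets meets every coset $hGN_{k+1}$. For $k=0$ this is trivial. Assume it for $k-1$, and work modulo $N_{k+1}$, so that $\fn_k$ is central.

Let $\fo\subset\fn_k$ be the kernel of averaging over $\Gamma$. Then $\fn_k=(\fe\cap\fn_k)\oplus\fo$, and $GN_k$ is the direct product of $G$ and $\exp\fo$. For a product $R$ of $n_*+K_{k-1}$ rich sets, define
\[
C(R)=\{c\in\fo:\ R\cap G\exp(c)\neq\emptyset\}.
\]
This is a $\Gamma$-invariant cone, because $R$ is invariant under $\Gamma$ and dilations. By (i), the product of the first $n_*$ factors has an interior point $h$. By the induction hypothesis, the product of the others meets $h^{-1}GN_k$. Thus $R$ has an interior point in $GN_k$, and $C(R)$ has nonempty interior in $\fo$. Averaging an interior point over $\Gamma$ shows that $0$ is interior to the convex hull of $C(R)$. This convex hull is a cone, so it equals $\fo$.

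Put $q=\dim\fo$ and $K_k=K_{k-1}+q(n_*+K_{k-1})$. Split a product of $K_k$ rich sets as $R^0R^1\cdots R^q$, where $R^0$ has $K_{k-1}$ factors and each other block has $n_*+K_{k-1}$. Given $h\in N$, choose $h_0\in R^0$ and $c\in\fo$ with $h_0\in hG\exp(c)$. By Theorem \ref{th:barany} and the cone property, there are $c_j\in C(R^j)$ with $c_1+\dots+c_q=-c$. Choose $h_j\in R^j\cap G\exp(c_j)$. Since $\fo$ is central, $h_0h_1\cdots h_q\in hG$. This completes the induction, and we take $K=K_s$.
\end{proof}

We use the lemma as follows. Let $h$ be the value of the map in (i) at a point where it is a submersion. By (ii), choose $h'\in R_{n_*+1}\cdots R_{n_*+K}$ with $hh'\in G$. Then
\begin{equation}\label{eq:regular}
\phi_1(v_1)\cdots\phi_{n_*}(v_{n_*})\,h'\ \text{ takes a value in $G$ at a point where it is a submersion.}
\end{equation}

\subsection{Portable bursts}
In this subsection $s=r$ and $\tau$ is nonresonant. By \eqref{eq:eig}, each root of $p$ is an integer combination of the $\lambda_j$ whose coefficients have absolute sum at most $r$. An eigenvalue of $D$ is a sum of at most $r$ roots of $p$. Consequently,
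\begin{equation}\label{eq:inj}
\mu\mapsto e^{T\mu}\ \text{ is injective on }\operatorname{spec}D\cup\{0\}.
\end{equation}
We shall also use the following elementary fact.
\begin{itemize}[leftmargin=3em]
\item[($*$)] If finitely many complex numbers differ from $1$, then so do their $n$-th powers for arbitrarily large $n$.
\end{itemize}
Indeed, take $n\equiv1$ modulo the orders of those that are roots of unity.

A \emph{burst} is a family $\mathbf v=(v_c)_{c\in\Z/m}$, where $v_c$ is a finite linear combination of the indicator functions of the slots $J_j$ with $j\equiv c$. It is \emph{portable to order} $k$ if $\Sig(v_ce_1)$ is independent of $c$ modulo $N_{k+1}$. For $k\ge1$, its \emph{linear part} is the common value of $\int v_c(t)e^{t\zeta}dt$ in $\mathbb A$.

\begin{lemma}\label{lem:port}
There is a burst that is portable to order $s$ and has an invertible linear part.
\end{lemma}

\begin{proof}
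We argue by induction on the order.

\step{I} The slot $J_{c+jm}$ contributes the element
\[
e^{c\tau\zeta}\,\frac{e^{\tau\zeta}-1}{\zeta}\,(e^{T\zeta})^j
\]
to the linear part. The first two factors are invertible, by \eqref{eq:inj}. The function $e^{T\zeta}$ separates the roots of $p$ and has a nonvanishing derivative. By Hermite interpolation, its first $\deg p$ powers span $\mathbb A$. For each $c$ we can therefore choose $v_c$ with $\int v_c(t)e^{t\zeta}dt=1$. This settles order $1$.

\step{II} Let $2\le k\le s$, and let $\mathbf v$ be portable to order $k-1$ with an invertible linear part. Work modulo $N_{k+1}$. If $X$ is the average over $c$ of $\log\Sig(v_ce_1)$, then
\[
\Sig(v_ce_1)=\exp(X)\exp(d_c),\qquad d_c\in\fn_k,\qquad\sum_cd_c=0 .
\]
Call $\mathbf d=(d_c)$ the \emph{defect}. The formula $(\sigma\mathbf v)_c(t)=v_{c-1}(t-\tau)$ defines another burst. By (G-ii) its defect is $S\mathbf d$, where
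\[
(S\mathbf d)_c=e^{\tau D}d_{c-1}.
\]
On families with sum zero, the eigenvalues of $S$ are the numbers $\omega e^{\tau\mu}$, where $\omega^m=1$, $\omega\ne1$, and $\mu$ is an eigenvalue of $D$ on $\fn_k$.

None of them is a positive real number. Otherwise, taking $m$-th powers would give $e^{T\mu}>0$, hence $e^{T\mu}=e^{T\bar\mu}$. By \eqref{eq:inj}, $\mu$ would be real, forcing $\omega=1$.

Apply ($*$) to the eigenvalues of $S$ divided by their moduli. We obtain $n$ such that $S^n$ has no eigenvalue in $[0,\infty)$, and so large that all the $v_c$ are supported in one interval of length $n\tau$. The monic characteristic polynomial $F$ of $S^n$ is positive on $[0,\infty)$. Take $\nu$ as in Theorem \ref{th:polya} and, for $\beta>0$, write
\[
(1+\beta x)(1+x)^\nu F(x)=\sum_{j=0}^{M}b_jx^j .
\]
All $b_j$ are positive, and $\sum_jb_jS^{nj}=0$ by the Cayley--Hamilton theorem. Define
\[
\mathbf v'=\sum_{j=0}^Mb_j^{1/k}\,\sigma^{nj}\mathbf v .
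\]
Its summands act one after another, in the same order for every $c$. By (G-i), (G-ii) and the centrality of $\fn_k$,
\[
\Sig(v'_ce_1)=\prod_{j=0}^M\exp\bigl(\Delta_{b_j^{1/k}}\,e^{nj\tau D}X\bigr)\cdot\exp\Bigl(\sum_{j=0}^Mb_j(S^{nj}\mathbf d)_c\Bigr).
\]
The last factor is the identity, so $\mathbf v'$ is portable to order $k$.

\step{III} The linear part has been multiplied by $\sum_jb_j^{1/k}e^{nj\tau\zeta}$. Evaluate this sum at a root of $p$. The terms with $j<M$ are smooth in $\beta$ near $0$, since these $b_j$ remain positive at $\beta=0$. The last term is a nonzero multiple of $\beta^{1/k}$. As $k\ge2$, the sum is nonzero for all small $\beta>0$. There are finitely many roots, so for small $\beta$ the new linear part is invertible.
\end{proof}

\subsection{From loops to feedback}\label{ss:feedback}
Let $W=\{0\}$ if $E=\{0\}$. Otherwise let $W$ be a local stable manifold of $\hat f$ at $0$, whose points converge to $0$ uniformly. Put $q=\operatorname{codim}W$.

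Let $\U$ be $\U_\tau$ or $\Uh_\tau$, and let $u^0,\dots,u^q\in\U$ be supported in $[0,t_1]$, where $t_1$ is a multiple of $T$. For $v\in\R^q$, let $\Psi(\varepsilon,\xi,v)$ be the state of \eqref{eq:scaled} at time $t_1$, starting from $\xi$, under the control $u^0+\sum_jv_ju^j$. We call these controls a \emph{transversal family} if $\Psi(0,0,0)\in W$ and $\Psi(0,0,\cdot)$ is transversal to $W$ at $v=0$.

\begin{lemma}\label{lem:feedback}
If $\U$ contains a transversal family, then \eqref{eq:sys} is locally stabilizable by $\U$, with $\alpha=1/s$. If $W=\{0\}$, it is also locally controllable and locally stabilizable in finite time by $\U$.
\end{lemma}

\begin{proof}
Put $\|x\|=\sum_j|x_j|^{1/w_j}$. Then $\|\delta_\varepsilon x\|=\varepsilon\|x\|$, and $|x|\le C\|x\|\le C'|x|^{1/s}$ near $0$. Let $\kappa$ be a submersion to $\R^q$ that defines $W$ near $\Psi(0,0,0)$. By transversality, $\partial_v(\kappa\circ\Psi)(0,0,0)$ is invertible. The implicit function theorem gives $\varepsilon_0\in(0,1]$, $\eta>0$ and a continuous function $v(\varepsilon,\xi)$ with
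\[
\Psi(\varepsilon,\xi,v(\varepsilon,\xi))\in W\qquad\text{for }0\le\varepsilon\le\varepsilon_0,\ \|\xi\|\le\eta .
\]
Choose $t_2$ such that $\|\varphi_t(y)\|\le\eta/4$ for all $y\in W$ and $t\ge t_2$. Let $T_*\ge t_1+t_2$ be a multiple of $T$, and apply the zero control on $[t_1,T_*]$. After reducing $\varepsilon_0$, the resulting trajectories of \eqref{eq:scaled} are uniformly bounded and end in $\{\|x\|\le\eta/2\}$. If $W=\{0\}$, we take $T_*=t_1$, and they end at $0$.

Let $O=\{\|x\|\le\varepsilon_0\eta\}$. Put $k(\cdot,0)=0$, and for $x\in O\setminus\{0\}$ put
\[
\varepsilon=\|x\|/\eta,\qquad\xi=\delta_\varepsilon^{-1}x,\qquad
k_i(t,x)=\varepsilon^{l_i}\Bigl(u_i^0(t)+\sum_jv_j(\varepsilon,\xi)u^j_i(t)\Bigr).
\]
The map $x\mapsto k(\cdot,x)$ is continuous and takes values in $\U$. Undoing the scaling gives
\[
\|x(t)\|+|u(t)|\le C\|x(0)\|\ \text{ on }[0,T_*],\qquad \|x(T_*)\|\le\tfrac12\|x(0)\| ,
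\]
with $x(T_*)=0$ if $W=\{0\}$. Iteration proves the statements on stabilization.

If $W=\{0\}$, the implicit function theorem also solves $\Psi(\varepsilon,\xi,v)=\xi'$ for $\|\xi\|+\|\xi'\|\le\eta$, after reducing $\eta$ and $\varepsilon_0$. Taking $\varepsilon=(\|x\|+\|y\|)/\eta$, $\xi=\delta_\varepsilon^{-1}x$ and $\xi'=\delta_\varepsilon^{-1}y$ proves local controllability.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}
Let $\Gamma$ consist of all signed permutations that preserve the weights $l_i$.

\step{I} \emph{Rich sets of held controls.} Take the burst of Lemma \ref{lem:port}, translated by a multiple of $T$ so that its supports lie in $[0,\infty)$. By \eqref{eq:inj} and ($*$), there is an integer $n$ such that they lie in $[0,n\tau]$ and $e^{n\tau\zeta}$ separates the roots of $p$. For an input $i$, an integer $j$ and $a\in\R$, define the \emph{atom}
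\[
P_{i,j}(a)=\Sig\bigl(a\,v_c(\cdot-jn\tau)\,e_i\bigr).
\]
By portability and (G-ii), it does not depend on $c$. For $c\equiv i-1-jn$, the control on the right lies in $\Uh_\tau$. Thus every atom is realized by a held control supported in the window $[jn\tau,(j+1)n\tau]$.

Divide the windows with $j\ge0$ into consecutive groups of $m\deg p$. Let $R_k$ be the set of ordered products of one atom from each window of the $k$-th group, with arbitrary inputs and amplitudes. It is invariant under $\Gamma$ and dilations. Assign $\deg p$ consecutive windows of the group to each input, and let $\phi_k$ be the resulting product as a function of the amplitudes. The burst has an invertible linear part, and $\deg p$ consecutive powers of $e^{n\tau\zeta}$ span $\mathbb A$. By (G-iv), $d\phi_k(0)$ has range $V$. Hence $R_k$ is rich.

By \eqref{eq:regular}, there are a compactly supported $u\in\Uh_\tau$ and a finite-dimensional space $U\subset\Uh_\tau$ of compactly supported controls with the following properties. The element $h=\Sig(u)$ lies in $G$ and is an ordered product of atoms in distinct windows, and $\Sig$ restricted to $u+U$ is a submersion at $u$.

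\step{II} \emph{Time reversal.} The reflection $t\mapsto-t$ sends $J_j$ to $J_{-j-1}$, up to endpoints, so it permutes the residue classes of slots. By (G-iii) and a suitable choice of $c$, the element $\rho(P_{i,j}(a))^{-1}$ is realized by a held control supported in the reflected window. Concatenating these controls shows that $\rho(h)^{-1}$ is the signature of a control in $\Uh_\tau$. Translate it by a multiple $t$ of $T$, so that it acts after all the controls in $u+U$, and add it to $u$. The result $u^0\in\Uh_\tau$ satisfies
\[
\Sig(u^0)=h\;e^{tD}\rho(h)^{-1},
\]
and $\Sig$ restricted to $u^0+U$ is a submersion at $u^0$.

Split $\fe=\fe_+\oplus\fe_-$ into the eigenspaces of $\rho$. Then $D\fe_\pm\subset\fe_\mp$. Put
\[
\fb=\fe_-+[\fe_-,\fe_-]+D\fe_- .
\]
This is an ideal of $\fe$. Indeed, $[\fe_-,\fe]\subset\fb$, the Jacobi identity gives $[\fe_+,[\fe_-,\fe_-]]\subset[\fe_-,\fe_-]$, and
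\[
[\fe_+,D\fe_-]\subset D[\fe_+,\fe_-]+[D\fe_+,\fe_-]\subset\fb .
\]
Moreover, $D\fe\subset\fb$ and $(\rho-1)\fe\subset\fb$. So $e^{tD}$ and $\rho$ act trivially on $G/\exp\fb$. It follows that $\Sig(u^0)\in\exp\fb$.

\step{III} \emph{Use of the bracket condition.} The algebra $\fn$ is spanned by brackets of the elements $\zeta^ke_i$. On such a bracket, $\rho$ acts by the parity of the total power of $\zeta$. Averaging over $\Gamma$ annihilates the bracket unless every $e_i$ occurs an even number of times. Hence $\pi(\fe_-)$ is spanned by fields $\widehat{b^{\rm sym}}$ with $b$ bad. By (S$_0$) and Lemma \ref{lem:graded}, these vanish at $0$.

The set $\{X\in\fn:\pi X(0)=0\}$ is a subalgebra, and it is $D$-invariant because $\hat f(0)=0$. It therefore contains $\fb$. By \eqref{eq:end}, the control $u^0$ steers the graded system from $0$ to $0$.

Finally, $L_s=\R^d$, so Lemma \ref{lem:graded} shows that the vectors $\pi X(0)$ span $\R^d$. The orbit map $h\mapsto0\cdot h$ has constant rank, and is thus a submersion. By \eqref{eq:end}, suitable $u^1,\dots,u^d\in U$ complete $u^0$ to a transversal family. Lemma \ref{lem:feedback} concludes the proof. \qed

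\subsection{Proof of Theorem \ref{th:hermes}}\label{pf:hermes}
Now let $\Gamma$ be the group of sign changes of the inputs.

\step{I} Let $R_k$ be the set of signatures of the controls in $\U_\tau$ supported in $[(k-1)T,kT]$. It is invariant under $\Gamma$ and dilations. A linear functional on $\mathbb A$ that annihilates $e^{t\zeta}$ for a set of $t$ of positive measure does so for all $t$, by analyticity, and is therefore zero. By (G-iv), $R_k$ is rich, with $\phi_k$ the restriction of $\Sig$ to a finite-dimensional space.

By \eqref{eq:regular}, we obtain $u^0\in\U_\tau$ with $\Sig(u^0)\in G$, and a finite-dimensional $U\subset\U_\tau$ such that $\Sig$ restricted to $u^0+U$ is a submersion at $u^0$. Fix a multiple $t_1$ of $T$ beyond all their supports. Multiplying $u^0$ by a small positive constant preserves both properties. We may thus assume that $h=e^{-t_1D}\Sig(u^0)\in G$ is as close to the identity as we wish.

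\step{II} Let $\hat E=T_0W$. This is $\{0\}$ if $E=\{0\}$, and the stable subspace of $\hat A$ otherwise. If $b$ is even and $k=\deg b$, then (H$_E$) gives $b(0)\in L_{k-1}+(E\cap L_k)$. Hence $\hat b(0)\in\hat E$, and so $\pi X(0)\in\hat E$ for every $X\in\fe$.

The vectors $\pi X(0)$ with $X\in\fn$ include all coordinate directions of weight at most $r$. The remaining directions lie in $\hat E$, since $\R^d/L_r$ is a quotient of $E$. The orbit map is therefore transversal to $W$ at the identity, and hence near it.

It remains to check that $0\cdot h\in W$. This is clear if $E=\{0\}$. Otherwise write $\fe=\fe'\oplus\fe''$, where $\fe'$ is the stable spectral subspace of $-D$ and $\fe''$ is the complementary one. The map $X\mapsto\pi X(0)$ intertwines $-D$ with $\hat A$ and sends $\fe$ into $\hat E$, so it vanishes on $\fe''$. By the inverse function theorem, $h=\exp(X'')\exp(X')$ with small $X'\in\fe'$ and $X''\in\fe''$. Then \eqref{eq:equiv} gives
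\[
\varphi_t(0\cdot h)=0\cdot\exp(e^{-tD}X').
\]
This orbit stays near $0$ and converges to it exponentially, so it lies in $W$. By \eqref{eq:end}, $u^0$ extends to a transversal family, and Lemma \ref{lem:feedback} applies. \qed

\subsection{Proof of Theorem \ref{th:basin}}\label{pf:basin}

\step{I} Fix a transversal family $u^0,\dots,u^q$ from one of the two preceding proofs, for any one switching time to which it applies. In those proofs $t_1$ can be chosen so that all supports lie in $[0,t_1-1]$.

Now let $\tau\le1/m$ be arbitrary. For a bounded control $u$, define $\Pi_\tau u\in\Uh_\tau$ by giving input $i$, on its slot in $[jT,(j+1)T)$, the value
\[
\frac1\tau\int_{jT}^{(j+1)T}u_i(t)\,dt .
\]
The map $\Pi_\tau$ is linear, $\sup|\Pi_\tau u|\le m\sup|u|$, and the primitives of $u$ and $\Pi_\tau u$ agree at multiples of $T$. Hence $\Pi_\tau u\to u$ weakly-$*$ as $\tau\to0$.

Let $\Psi^\tau$ be the map $\Psi$ for the controls $\Pi_\tau u^j$. Apply Theorem \ref{th:chatter} to \eqref{eq:scaled} together with its variational equations in $v$. It shows that $\Psi^\tau\to\Psi$ and $\partial_v\Psi^\tau\to\partial_v\Psi$ uniformly near $(0,0,0)$. The implicit function in Lemma \ref{lem:feedback} therefore exists, with uniform bounds, on a domain independent of $\tau\le\tau_0$. Choose a multiple $T_*$ of $T$ in $[t_1+t_2,t_1+t_2+1]$. The rest of that proof gives $O,C,c,\alpha$ independent of $\tau$.

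\step{II} Each $x\in K$ is steered into the interior of $O$, at some time $t_x$, by a bounded control $u$, which we extend by zero. By Theorem \ref{th:chatter}, for all small $\tau$ the control $\Pi_\tau u$ steers a fixed neighbourhood of $x$ into $O$ at time $T\lceil t_x/T\rceil$. Finitely many of these neighbourhoods cover $K$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}\label{pf:sharp}

\step{I} \emph{Proof of} (i). Give $y_i^{(j)}$ the weight $1+(n-j)\theta$, and $z$ the weight $3+(n+1)\theta$. The \emph{order} of a monomial field $x^\nu\partial_l$ is the weight of $x^\nu$ minus that of $x_l$; orders add under brackets. Both $g_i$ have order $-1$. The field
\[
f_0=\sum_{i=1}^2\sum_{j<n}y_i^{(j+1)}\partial_{y_i^{(j)}}+y_1y_1^{(n)}y_2^{(n)}\partial_z
\]
has order $-\theta$. Every term of $f-f_0$ has larger order, because $n\theta>1$.

Let $b$ have weight $\omega=\deg b+\theta n_0(b)$, and let $b_0$ be the same bracket with $f_0$ in place of $f$. Then $b_0(0)$ lies along the coordinates of weight $\omega$, and $b(0)-b_0(0)$ lies along those of smaller weight. Now
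\[
\ad_{f_0}^jg_i(0)=\pm\partial_{y_i^{(n-j)}}\ \ (j\le n),\qquad
[g_1,[g_2,f_0]]=y_1\partial_z,\qquad
[\ad_{f_0}^ng_1,\,y_1\partial_z](0)=\pm\partial_z .
\]
By induction on the weight, each coordinate direction of weight $\omega$ is thus a combination of values $b(0)$ of brackets of weight at most $\omega$. In particular, the brackets span.

Write $Y_i=(y_i,\dots,y_i^{(n)})$. The maps $(Y_1,Y_2,z)\mapsto(-Y_1,Y_2,z)$ and $(Y_1,Y_2,z)\mapsto(Y_1,-Y_2,-z)$ preserve $f_0$ and send each $g_i$ to $\pm g_i$. Their only common fixed vector is $0$, so $b_0(0)=0$ for every even $b$. For such $b$, the vector $b(0)$ is therefore a combination of values of strictly lighter brackets. This proves (S$_\theta$).

\step{II} \emph{Proof of} (ii). Take $u_i=-z-\sum_{j\le n}\binom{n+1}{j}y_i^{(j)}$. Then $Y_1$ and $Y_2$ obey Hurwitz linear equations. They drive the input-to-state stable equation $\dot z=-z^3+(\text{a polynomial in }Y_1,Y_2\text{ vanishing at }0)$. The cascade is globally asymptotically stable.

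\step{III} \emph{Proof of} (iii). Consider a trajectory in the ball of radius $\eta\le1$, a slot $J$, and the input $i$ that is off during $J$. Put
\[
I=\int_J(y_1^2+y_2^2)\,dt,\qquad M=\sup_J|(Y_i,z)|,\qquad
Q=\int_J\bigl(|y_1y_1^{(n)}y_2^{(n)}|+|z|^3\bigr)dt .
\]
One of the factors $y_1^{(n)},y_2^{(n)}$ is bounded by $M$, and the other by $\eta$. Hence
\begin{equation}\label{eq:Q}
Q\le\eta M\sqrt{\tau I}+\tau\eta M^2 .
\end{equation}
On $J$, the vector $(Y_i,z)$ is the state of a chain of integrators with input $\dot z$ and output $y_i$. This linear system is observable. So there is $C_1$, depending only on $n$ and $\tau$, such that
\[
M\le C_1\bigl(\|y_i\|_{L^2(J)}+\|\dot z\|_{L^1(J)}\bigr)\le C_1\bigl(\sqrt I+I+Q\bigr).
\]
Since $I\le\tau\eta^2$ and $M\le\eta$, we have $I\le\eta\sqrt{\tau I}$ and $Q\le2\tau\eta^2M$. For small $\eta$ it follows that $M\le2C_1\sqrt I$. Substituting this in \eqref{eq:Q} gives $Q\le I$ once $\eta$ is small enough, depending only on $n$ and $\tau$.

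The increment of $z$ over $J$ is at least $I-Q\ge0$. Thus $z(j\tau)\ge z(0)>0$ for all $j\ge0$, and the trajectory does not converge to $0$. \qed

\begin{thebibliography}{CPRT17}

\bibitem[B\'ar82]{Bar} I.~B\'ar\'any. A generalization of Carath\'eodory's theorem. \emph{Discrete Mathematics}, 40:141--152, 1982.

\bibitem[BBM24]{BLM} K.~Beauchard, A.~Busnot Laurent, and F.~Marbach. Control theory and splitting methods. arXiv:2407.02127, 2024.

\bibitem[BI91]{BI} C.~I. Byrnes and A.~Isidori. On the attitude stabilization of rigid spacecraft. \emph{Automatica}, 27:87--95, 1991.

\bibitem[BM26]{BM} K.~Beauchard and F.~Marbach. Factor-parity Hall sets and controllability. arXiv:2609.04056, 2026.

\bibitem[BS90]{BS} R.~M. Bianchini and G.~Stefani. Graded approximations and controllability along a trajectory. \emph{SIAM Journal on Control and Optimization}, 28:903--924, 1990.

\bibitem[BT21]{BT} L.~Bourdin and E.~Tr\'elat. Robustness under control sampling of reachability in fixed time for nonlinear control systems. \emph{Mathematics of Control, Signals, and Systems}, 33:515--551, 2021.

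\bibitem[Cor07]{Cor} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem[CPRT17]{CPRT} M.~Caponigro, B.~Piccoli, F.~Rossi, and E.~Tr\'elat. Sparse Jurdjevic--Quinn stabilization of dissipative systems. \emph{Automatica}, 86:110--120, 2017.

\bibitem[Fil88]{Fil} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem[Gr\"u00]{Gru} L.~Gr\"une. Homogeneous state feedback stabilization of homogeneous systems. \emph{SIAM Journal on Control and Optimization}, 38:1288--1308, 2000.

\bibitem[Her91]{Her} H.~Hermes. Nilpotent and high-order approximations of vector field systems. \emph{SIAM Review}, 33:238--264, 1991.

\bibitem[HLP52]{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.

\bibitem[KHN63]{KHN} R.~E. Kalman, Y.~C. Ho, and K.~S. Narendra. Controllability of linear dynamical systems. \emph{Contributions to Differential Equations}, 1:189--213, 1963.

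\bibitem[MS99]{MS} P.~Morin and C.~Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 4:1--35, 1999.

\bibitem[MSC19]{MSC} C.~Maheshwari, S.~Srikant, and D.~Chatterjee. Stabilization under round robin scheduling of control inputs in nonlinear systems. arXiv:1905.09507, 2019.

\bibitem[NT04]{NT} D.~Ne\v si\'c and A.~R. Teel. Input-output stability properties of networked control systems. \emph{IEEE Transactions on Automatic Control}, 49:1650--1667, 2004.

\bibitem[Son84]{Son84} E.~D. Sontag. An approximation theorem in nonlinear sampling. In \emph{Mathematical Theory of Networks and Systems}. Springer, 1984.

\bibitem[Son86]{Son86} E.~D. Sontag. An eigenvalue condition for sampled weak controllability of bilinear systems. \emph{Systems \& Control Letters}, 7, 1986.

\bibitem[SS82]{SS} E.~D. Sontag and H.~J. Sussmann. Accessibility under sampling. In \emph{Proceedings of the IEEE Conference on Decision and Control}, 1982.

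\bibitem[Sus83]{Sus83} H.~J. Sussmann. Lie brackets and local controllability: a sufficient condition for scalar-input systems. \emph{SIAM Journal on Control and Optimization}, 21:686--713, 1983.

\bibitem[Sus87]{Sus87} H.~J. Sussmann. A general theorem on local controllability. \emph{SIAM Journal on Control and Optimization}, 25:158--194, 1987.

\bibitem[TT14]{TT} J.~Tsinias and D.~Theodosis. Sufficient Lie algebraic conditions for sampled-data feedback stabilizability of affine in the control nonlinear systems. arXiv:1407.8380, 2014.

\end{thebibliography}
\end{document}
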